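# Global Convergence of Plain Policy Gradient Descent-Ascent in Zero-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of a zero-sum linear quadratic (LQ) game is neither convex-concave nor coercive. The standard global guarantees for policy optimization handle this with a nested loop, combined with natural gradients or projections that keep the iterates feasible. We show that these devices are not needed. For finite horizons, simultaneous descent-ascent with ordinary gradients converges linearly to the Nash equilibrium from every initial pair of gains and for every ratio of the two stepsizes. For infinite horizons, we prove linear convergence with polynomial constants on two time scales, when the faster player has a Gaussian policy with any positive entropy weight. The entropy term does not move the equilibrium gains, and a stabilizing initial controller suffices. The proof rests on a new form of implicit regularization: the norm of the gradient is a barrier for the feasible set, and gradient descent keeps it bounded. We also give a two-stage game in which the nested method with ordinary gradients becomes infeasible for every stepsize, while the simultaneous method converges.

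## 1 Introduction

Policy gradient descent solves the linear quadratic regulator (LQR) because the cost is gradient dominated and coercive [7]. Zero-sum LQ games, which encode risk-sensitive and $\mathcal H_\infty$ control [18], lose the second property. The worst-case cost of a controller can stay bounded as the controller approaches the boundary of the robustly feasible set. A method that lowers the cost may therefore leave that set.

Zhang, Hu and Başar [3] showed that natural gradient steps avoid this, because they decrease the whole value matrix in the semidefinite order. They called the effect *implicit regularization* (IR). It underlies the nested model-free method of [2] and the last-iterate analysis of Wu, Barakat, Fatkhullin and He [1], which is our starting point. These algorithms solve an inner maximization at every step, invert a state covariance, and start from a robustly feasible controller. Ordinary gradient steps have no such matrix monotonicity and have been observed to lose feasibility [3], [2, Remark 2.3]. Wu et al. ask for single-loop algorithms and for an infinite-horizon theory.

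We address the most basic version of these questions. If both players follow the ordinary gradient of their payoff at the same time, do they reach the Nash equilibrium (NE)?

**Contributions.**

1. For finite horizons they always do, with small enough steps (Theorem 5.2). There is no condition on the initial gains or on the stepsize ratio. Players who observe only the realized cost reach duality gap $\epsilon$ in $\widetilde O(\epsilon^{-3/2})$ episodes (Corollary 5.3), against $\widetilde O(\epsilon^{-2})$ in [1].
2. For infinite horizons, ordinary gradient descent on the entropy-regularized primal function has the IR property and converges linearly (Theorem 5.5). This covers the log-determinant mixed $\mathcal H_2/\mathcal H_\infty$ objective of [3] when the state weight and the noise covariance are positive definite.
3. The corresponding single-loop method converges linearly, with polynomial constants, from any stabilizing controller (Theorem 5.7).
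4. Without the entropy term, the *nested* ordinary gradient method can fail for every stepsize, and its gradient flow fails on an open set of games (Proposition 6.1).

**Paper organization.** Section 2 reviews earlier work. Sections 3 and 4 define the games and the algorithms, and Section 5 proves convergence. Section 6 gives counterexamples. The appendices contain the remaining proofs.

## 2 Related work

**Zero-sum LQ games.** Zhang, Yang and Başar [4] analyze projected nested methods and test descent-ascent numerically. Bu, Ratliff and Mesbahi [5] remove the projection, using preconditioned steps and exact inner solutions. Cui, Başar and Jiang [6] obtain global linear rates for nested policy iteration. Pai, Watanabe, Tang and Zheng [10] show that mixed $\mathcal H_2/\mathcal H_\infty$ design has a benign landscape. A landscape result does not by itself keep an algorithm away from the boundary.

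**Simultaneous play.** In general-sum LQ games, gradient play can avoid the NE [8], while natural gradient play converges under a condition on the noise level [9]. Two recent preprints treat a single-loop method for $\mathcal H_\infty$ state feedback [11] and gradient dynamics in LQ games [12]. We do not use them and have not compared with their full texts. We know of no earlier version of Theorems 5.2, 5.5 or 5.7.

**Techniques.** Solving the stages backward in time is the principle of receding-horizon policy gradient [17]. Here all stages move together, and the backward order appears only in the proof. The substitution $(X,Y)=(P^{-1},KP^{-1})$ is classical [13]. Deriving gradient domination from such a convex lift follows [14, 15]; see also [10]. Our new use of the lift is at second order, where it gives an inequality resembling the one that defines a barrier parameter in [19]. The potential "primal value plus inner gap" is taken from [16]. Iterate bounds for policy covariances, related to the one in Appendix B, appear in [20].

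## 3 Preliminaries

**Notations.** We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$ and $|x|_P^2=x^\top Px$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Stable means Schur stable. Stages are subscripts and iterations are superscripts.

**Finite-horizon games.** The state follows
$$x_{h+1}=A_hx_h+B_hu_h+D_hw_h+\xi_h,\qquad 0\le h<N,$$
with $x_h\in\mathbb R^m$, $u_h=-K_hx_h\in\mathbb R^d$ and $w_h=-L_hx_h\in\mathbb R^n$. The controller minimizes, and the adversary maximizes,
$$\mathcal G(K,L)=\mathbb E\Big[\sum_{h<N}\big(|x_h|^2_{Q_h}+|u_h|^2_{R^u_h}-|w_h|^2_{R^w_h}\big)+|x_N|^2_{Q_N}\Big],$$
where $Q_h\succeq0$ and $R_h^u,R_h^w\succ0$.

**Assumption 3.1** (as in [1, 2]). The vectors $x_0,\xi_0,\dots,\xi_{N-1}$ are independent and centered, with covariances $\Omega_0,\dots,\Omega_N\succeq\phi I$ for some $\phi>0$. The Riccati recursion of the game has a solution $P_h^*\succeq0$ with $R_h^w-D_h^\top P_{h+1}^*D_h\succ0$.

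Put
$$\Theta_h=\begin{bmatrix}K_h\\L_h\end{bmatrix},\quad G_h=[B_h\ \ D_h],\quad R_h=\operatorname{diag}(R_h^u,-R_h^w),\quad A_h^{\rm cl}=A_h-G_h\Theta_h .$$
The value matrices and state covariances satisfy $P_N=Q_N$, $\Sigma_0=\Omega_0$ and
$$P_h=Q_h+\Theta_h^\top R_h\Theta_h+A_h^{{\rm cl}\top}P_{h+1}A_h^{\rm cl},\qquad \Sigma_{h+1}=A_h^{\rm cl}\Sigma_hA_h^{{\rm cl}\top}+\Omega_{h+1}.$$
The gradient with respect to $\Theta_h$ is [1, 2]
$$\nabla_h\mathcal G=2\big(R_h\Theta_h-G_h^\top P_{h+1}A_h^{\rm cl}\big)\Sigma_h. \tag{3.1}$$
At the NE $\Theta^*$ we have $P_h=P_h^*$, and the bracket vanishes.

**Infinite-horizon games.** Now the matrices are constant and the noise covariance is $\Omega\succeq\phi I$. The payoff is the long-run average of $c(x,u,w)=|x|_Q^2+|u|_{R^u}^2-|w|_{R^w}^2$.

**Assumption 3.2.** There are $q,\sigma>0$, a gain $\bar K$ and a matrix $\bar P\succeq0$ such that, for all $x,u,w$,
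$$c(x,u,0)\ge q(|x|^2+|u|^2),$$
$$c(x,-\bar Kx,w)+|(A-B\bar K)x+Dw|_{\bar P}^2\le|x|_{\bar P}^2-\sigma(|x|^2+|w|^2).$$

The first condition says that $Q,R^u\succ0$. By the bounded real lemma, the second says that some gain strictly achieves the prescribed $\mathcal H_\infty$ attenuation [3, 18]. The algorithms do not know $\bar K$ or $\bar P$. We prove the results of Section 5.2, Theorem 5.7(i) and Appendix A for *every* quadratic form $c$ satisfying Assumption 3.2, cross terms included. This will let us exchange the players.

Let $A_{K,L}=A-BK-DL$, and define symmetric matrices by
$$x^\top\mathcal T(K,L,P)x=c(x,-Kx,-Lx)+|A_{K,L}x|_P^2,\qquad w^\top H(P)w=-c(0,0,w)-|Dw|_P^2 .$$
If $H(P)\succ0$, completing the square gives
$$\mathcal T(K,L,P)=\mathcal T(K,P)-(L-L(K,P))^\top H(P)(L-L(K,P)), \tag{3.2}$$
where $\mathcal T(K,P)$ and $L(K,P)$ are polynomial in $K$, $P$ and $H(P)^{-1}$.

The *feasible set* $\mathcal K$ consists of the gains $K$ for which some $P\succeq0$ satisfies
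$$H(P)\succ0,\qquad P=\mathcal T(K,P),\qquad A_{K,L(K,P)}\text{ is stable}.$$
This $P$ is unique (Lemma A.1). We call it $P_K$ and put $H_K=H(P_K)$ and $L(K)=L(K,P_K)$. For the standard cost, $\mathcal K$ is the set of stabilizing gains that strictly achieve the attenuation [3], so it is nonempty.

**Policy gradients.** If $A_{K,L}$ is stable, let $P_{K,L}$ solve $P=\mathcal T(K,L,P)$. The derivatives of $\mathcal T(\cdot,\cdot,P_{K,L})$ at $(K,L)$ have the form $\delta K^\top F+F^\top\delta K$ and $\delta L^\top E+E^\top\delta L$. This defines the natural gradients $F$ and $E$.

The *equilibrium* is the pair with $K^*\in\mathcal K$, $L^*=L(K^*)$ and $F=0$. We write $P^*=P_{K^*}$. For the standard cost, this is the NE given by the stabilizing solution of the game's Riccati equation [18].

Suppose the adversary adds independent $\mathcal N(0,V)$ noise to $-Lx$ and receives an entropy bonus with weight $\tau>0$. Up to an additive constant, the average payoff is
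$$\mathcal G_\tau(K,L,V)=\langle\Omega,P_{K,L}\rangle-\langle H(P_{K,L}),V\rangle+\tau\log\det\big(eH(0)V/\tau\big).$$
For $K\in\mathcal K$, identity (A.1) shows that its maximum over stabilizing $L$ and $V\succ0$ is the primal function
$$\Phi_\tau(K)=f(P_K),\qquad f(P)=\langle\Omega,P\rangle-\tau\log\det\big(H(0)^{-1}H(P)\big).$$
Setting $\tau=0$ gives the usual primal function $\Phi$. With $F_K$ and $A^{\rm cl}$ denoting $F$ and $A_{K,L}$ at $L=L(K)$, differentiation of $P_K=\mathcal T(K,P_K)$ gives
$$\nabla\Phi_\tau(K)=2F_K\Sigma_K,\qquad \Sigma_K=A^{\rm cl}\Sigma_KA^{{\rm cl}\top}+W_K,\qquad W_K=\nabla f(P_K)=\Omega+\tau DH_K^{-1}D^\top. \tag{3.3}$$

**Compact reformulation.** Stacking the stages as in [1, 2] turns a finite-horizon game into a time-invariant game with nilpotent dynamics. Gradient steps preserve the block structure of $K$, $L$ and $V$. The infinite-horizon results therefore also apply to finite horizons when all $Q_h\succ0$.

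## 4 Plain Policy Gradient Algorithms

### 4.1 Exact descent-ascent

For finite horizons we study, with any fixed ratio $\rho>0$,
$$K^{t+1}=K^t-\eta\nabla_K\mathcal G(K^t,L^t),\qquad L^{t+1}=L^t+\rho\eta\nabla_L\mathcal G(K^t,L^t). \tag{4.1}$$
For infinite horizons we put $\theta=(L,V)$ and study
$$K^{t+1}=K^t-\eta_1\nabla_K\mathcal G_\tau(K^t,\theta^t),\qquad \theta^{t+1}=\theta^t+\eta_2\nabla_\theta\mathcal G_\tau(K^t,\theta^t). \tag{4.2}$$
In the *mirrored* version of (4.2), the controller is the one who explores. The payoff is then the average cost minus $\tau\log\det V$. The controller descends in $(K,V)$ with stepsize $\eta_2$, and the adversary ascends in $L$ with stepsize $\eta_1$.

### 4.2 Derivative-free descent-ascent

In each finite-horizon episode, the players independently draw $U$ and $U'$ uniformly from the unit spheres of their gain spaces. They play $(K^t+rU,L^t+rU')$ and observe the realized total cost $\hat c$. The gradients in (4.1) are replaced by the averages of $(Ndm/r)\hat cU$ and $(Nnm/r)\hat cU'$ over $M$ episodes. Neither player sees the other's gains or actions.

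## 5 Convergence Analysis and Sample Complexity

### 5.1 Finite horizon: convergence from every initial pair

Define
$$Z_h=\Theta_h-\Theta_h^*,\qquad S_h=R_h+G_h^\top P_{h+1}^*G_h,\qquad J=\operatorname{diag}(I_d,-I_n).$$
The symmetric part of $JS_h$ is
$$\operatorname{diag}\big(R_h^u+B_h^\top P_{h+1}^*B_h,\ R_h^w-D_h^\top P_{h+1}^*D_h\big).$$
By Assumption 3.1, it is at least $\mu I$ for some $\mu>0$ and all $h$. Let $s=\max_h\|S_h\|\ge\mu$. We measure errors under the *current* state distribution:
$$\nu_h=\operatorname{Tr}(Z_h\Sigma_hZ_h^\top)\ge\phi\|Z_h\|_F^2,\qquad \nu_{>h}=\sum_{k>h}\nu_k .$$

The stages are coupled in both directions, backward through $P_{h+1}$ and forward through $\Sigma_h$. The next lemma absorbs all the forward coupling into the quantities $\nu_k$.

**Lemma 5.1** (Stagewise variational inequality). *There are continuous functions $b_h\ge0$, depending only on $Z_{h+1},\dots,Z_{N-1}$, such that for all gains*
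$$\langle Z_h,J\nabla_h\mathcal G\rangle\ge\mu\nu_h-\frac{b_h}{\mu}\nu_{>h},\qquad \|\nabla_h\mathcal G\|_F^2\le8\|\Sigma_h\|\,(s^2\nu_h+b_h\nu_{>h}).$$

*Proof.* Let $\Delta_h=P_h-P_h^*$. Expanding around $\Theta_h^*$, where the bracket in (3.1) vanishes, gives
$$\Delta_h=Z_h^\top S_hZ_h+A_h^{{\rm cl}\top}\Delta_{h+1}A_h^{\rm cl},\qquad \nabla_h\mathcal G=2\big(S_hZ_h-G_h^\top\Delta_{h+1}A_h^{\rm cl}\big)\Sigma_h .$$
Define $\Pi_N=0$ and $\Pi_h=Z_h^\top Z_h+A_h^{{\rm cl}\top}\Pi_{h+1}A_h^{\rm cl}$. Unrolling both recursions and applying Cauchy–Schwarz gives $|y^\top\Delta_hx|\le s|x|_{\Pi_h}|y|_{\Pi_h}$. Hence $\Delta_h^2\preceq s^2\|\Pi_h\|\Pi_h$.

Since $A_h^{\rm cl}\Sigma_hA_h^{{\rm cl}\top}\preceq\Sigma_{h+1}$, we also have $\langle\Pi_h,\Sigma_h\rangle\le\nu_h+\langle\Pi_{h+1},\Sigma_{h+1}\rangle$. Thus $\langle\Pi_{h+1},\Sigma_{h+1}\rangle\le\nu_{>h}$, and
$$\|G_h^\top\Delta_{h+1}A_h^{\rm cl}\Sigma_h^{1/2}\|_F^2\le b_h\nu_{>h},\qquad b_h:=s^2\|G_h\|^2\|\Pi_{h+1}\|.$$
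The second claim follows. For the first,
$$\langle Z_h,J\nabla_h\mathcal G\rangle\ge2\mu\nu_h-2\sqrt{\nu_hb_h\nu_{>h}}\ge\mu\nu_h-b_h\nu_{>h}/\mu.\qquad\square$$

We allow an error $\zeta^t$ to be added to the gradients in (4.1).

**Theorem 5.2** (Global last-iterate convergence). *Let Assumption 3.1 hold, and let $\rho,R>0$. There are $\bar\eta,\lambda,C>0$, with $\lambda$ independent of $R$, such that the following holds. If $\|\Theta^0-\Theta^*\|_F\le R$, $0<\eta\le\bar\eta$ and $\eta\sum_{t<T}\|\zeta^t\|_F^2\le1$, then the iterates up to time $T$ lie in a bounded set depending only on the game, $\rho$ and $R$. Moreover, for $t\le T$,*
$$\|\Theta^t-\Theta^*\|_F^2\le C(1-\lambda\eta)^t\|\Theta^0-\Theta^*\|_F^2+C\max_{j<t}\|\zeta^j\|_F^2 .$$

*Proof.* The substitution $w=\sqrt\rho\,\tilde w$ preserves Assumption 3.1 and makes the stepsizes equal. We may thus assume equal stepsizes, with error budget $\rho_+=\max(1,\rho)$ in place of $1$.

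Define radii backward in $h$ by
$$r_h^2=\max(1,\rho^{-1})R^2+\frac{3\rho_+}{\mu\phi}+\frac{3\bar b_h}{\mu^2}\sum_{k>h}r_k^2,$$
where $\bar b_h$ is the maximum of $b_h$ over $\{\|Z_k\|_F\le r_k\text{ for all }k>h\}$. This is not circular, because $b_h$ involves only later stages. Let $\bar\Sigma$ bound every $\|\Sigma_h\|$ on the resulting box, and set $\bar\eta=\mu/(32s^2\bar\Sigma)$.

One step gives
$$\|Z_h^+\|_F^2\le\|Z_h\|_F^2-2\eta\langle Z_h,J\nabla_h\mathcal G\rangle+2\eta\|Z_h\|_F\|\zeta_h\|_F+2\eta^2\|\nabla_h\mathcal G\|_F^2+2\eta^2\|\zeta_h\|_F^2 .$$
Inside the box we have $2\eta\le1/(\mu\phi)$ and
$$2\|Z_h\|_F\|\zeta_h\|_F\le\frac\mu2\nu_h+\frac{2}{\mu\phi}\|\zeta_h\|_F^2,\qquad 2\eta\|\nabla_h\mathcal G\|_F^2\le\frac\mu2\nu_h+\frac{\bar b_h}{\mu}\nu_{>h}.$$
With Lemma 5.1, these yield
$$\|Z_h^+\|_F^2\le\|Z_h\|_F^2-\eta\mu\nu_h+\frac{3\eta\bar b_h}{\mu}\nu_{>h}+\frac{3\eta}{\mu\phi}\|\zeta_h\|_F^2. \tag{5.1}$$

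We claim that $\|Z_h^t\|_F^2+\eta\mu\sum_{j<t}\nu_h^j\le r_h^2$ for all $h$ and all $t\le T$. If this holds before time $t$, all earlier iterates lie in the box, so we may sum (5.1) over them. The claim at time $t$ then follows for $h=N-1,\dots,0$ in turn, by the definition of $r_h$.

Finally, define weights forward in $k$ by $\alpha_k=1+6\mu^{-2}\sum_{h<k}\alpha_h\bar b_h$, and let $\mathcal V=\sum_h\alpha_h\|Z_h\|_F^2$. The weighted sum of (5.1) is
$$\mathcal V^+\le\mathcal V-\frac{\eta\mu}2\sum_h\alpha_h\nu_h+C'\eta\|\zeta\|_F^2\le\Big(1-\frac{\eta\mu\phi}2\Big)\mathcal V+C'\eta\|\zeta\|_F^2,$$
where $C'=3\max_h\alpha_h/(\mu\phi)$. Unrolling proves the theorem with $\lambda=\mu\phi/2$. $\square$

The iterates may pass through controllers whose worst-case cost is infinite. The constants $C$ and $1/\bar\eta$ from this proof can be doubly exponential in $N$. Theorem 5.7 gives polynomial constants under stronger hypotheses.

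**Corollary 5.3** (Sample complexity). *Suppose also that $x_0$ and the $\xi_h$ are bounded. From any initial pair, for any $\rho>0$ and $\eta\le\bar\eta$, the method of Section 4.2 with suitable $r,M,T$ attains*
$$\sup_L\mathcal G(K^T,L)-\inf_K\mathcal G(K,L^T)\le\epsilon$$
*with probability at least $1-\delta$ using $\widetilde O(\epsilon^{-3/2})$ episodes. The constants depend on the game, the stepsizes and the initial pair, and only logarithmically on $1/\delta$.*

*Proof.* The function $\mathcal G$ is a polynomial. The symmetry $(U,U')\mapsto-(U,U')$ cancels its even Taylor terms in the mean of the estimator, so the bias is $O(r^2)$ on the box. Each sample is $O(1/r)$ there. Hoeffding's inequality and a union bound give, as long as the iterates stay in the box,
$$\|\zeta^t\|_F^2=O\big(r^4+\log(2T/\delta)/(r^2M)\big).$$
Take $r\asymp\epsilon^{1/4}$, $M\asymp\epsilon^{-3/2}\log(2T/\delta)$ and $T\asymp\log(1/\epsilon)$. For small $\epsilon$ the error budget of Theorem 5.2 is met at every step, so $\|\Theta^T-\Theta^*\|_F^2=O(\epsilon)$.

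Near $\Theta^*$, both best-response values are given by smooth Riccati recursions, because the diagonal blocks of $S_h$ are definite. The duality gap is therefore smooth, nonnegative and zero at $\Theta^*$. Hence it is $O(\|\Theta-\Theta^*\|_F^2)$. $\square$

### 5.2 Infinite horizon: implicit regularization

Let $\kappa\ge2$ bound the following *game constants*:

- the dimensions $m,d,n$;
- the norms of $A,B,D,\Omega,\bar P$ and of the form $c$;
- the numbers $1/q$, $1/\sigma$, $1/\phi$, $\tau$ and $1/\tau$.

In this subsection we fix $K^0\in\mathcal K$ and also require $\Phi_\tau(K^0)\le\kappa$ and $\|\nabla\Phi_\tau(K^0)\|_F\le\kappa$. We write $x\lesssim y$ if $x\le\kappa^py$ for an absolute constant $p$. Put
$$a=\Phi_\tau(K^0)+2,\qquad g(K)=\|\nabla\Phi_\tau(K)\|_F .$$
The function $f$ is convex, with $f(0)=0$ and $\nabla f\succeq\phi I$. Hence $\phi\operatorname{Tr}P_K\le\Phi_\tau(K)$. By Lemma A.1(b), the norms of $K$, $P_K$ and $P_K^{-1}$ are $\lesssim1$ on $\{\Phi_\tau\le a\}$. This sublevel set can still reach the boundary of $\mathcal K$.

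**Proposition 5.4** (Gradient barrier, curvature and gradient domination). *Let Assumption 3.2 hold, and let $K\in\mathcal K$ satisfy $\Phi_\tau(K)\le a$. Then*
$$\operatorname{Tr}\Sigma_K+\operatorname{Tr}H_K^{-1}\lesssim1+g(K), \tag{5.2}$$
*and for every direction $Z$,*
$$\nabla^2\Phi_\tau(K)[Z,Z]\ge\frac{\langle\nabla\Phi_\tau(K),Z\rangle^2}{\Phi_\tau(K)+\tau n}-\frac{g(K)\|F_K\|}{q}\|Z\|_F^2. \tag{5.3}$$
*If the equilibrium exists, then also*
$$\|K-K^*\|_F^2+\|P_K-P^*\|_F^2\lesssim\Phi_\tau(K)-\Phi_\tau(K^*)\lesssim g(K)^2. \tag{5.4}$$

*Proof.* **A convex lift.** On the convex set $\{(X,Y):X\succ0,\ H(X^{-1})\succ0\}$, define
$$\mathcal R(X,Y)=X\big(\mathcal T(YX^{-1},X^{-1})-X^{-1}\big)X.$$
For every vector $z$,
$$z^\top\mathcal R(X,Y)z=\max_w\Big\{c(Xz,-Yz,w)+|(AX-BY)z+Dw|_{X^{-1}}^2\Big\}-z^\top Xz .$$
The map $(v,X)\mapsto v^\top X^{-1}v$ is jointly convex. By Assumption 3.2, $z^\top\mathcal Rz-q(|Xz|^2+|Yz|^2)$ is therefore convex in $(X,Y)$.

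Fix $K$ and drop it from the subscripts. Let $X=P^{-1}$, $Y=KX$ and $\psi=\langle P\Sigma P,\mathcal R(\cdot,\cdot)\rangle$. Then $\psi$ vanishes at the lift of every gain in $\mathcal K$, and throughout its domain
$$\nabla^2\psi[(\delta X,\delta Y),(\delta X,\delta Y)]\ge2q\,\langle P\Sigma P,\ \delta X^2+\delta Y^\top\delta Y\rangle. \tag{5.5}$$
A variation $(\delta X,\delta Y)$ at $(X,Y)$ corresponds to $\delta K=(\delta Y-K\delta X)P$ and $\delta P=-P\,\delta X\,P$. Since $\mathcal T(K,P)=P$, the variation of $\mathcal R$ is
$$X\big(\delta K^\top F+F^\top\delta K+A^{{\rm cl}\top}\delta P\,A^{\rm cl}-\delta P\big)X .$$
By (3.3),
$$d\psi[\delta X,\delta Y]=\langle\nabla\Phi_\tau,\delta K\rangle-\langle W,\delta P\rangle. \tag{5.6}$$

**First order.** Let $(\hat X,\hat Y)=(\hat P^{-1},\hat K\hat P^{-1})$ be any point of the domain. We have $P\Sigma P\succeq q^2\phi I$ and $P\hat XP-P\succeq P-\hat P$. So (5.5) and (5.6) give
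$$\psi(\hat X,\hat Y)\ge\langle\nabla\Phi_\tau,(\hat K-K)\hat XP\rangle+\langle W,P-\hat P\rangle+q^3\phi\big(\|\hat X-X\|_F^2+\|\hat Y-Y\|_F^2\big). \tag{5.7}$$

Take $(\hat K,\hat P)=(\bar K,\bar P)$. Assumption 3.2 implies
$$\bar P\succeq q(I+\bar K^\top\bar K),\qquad H(\bar P)\succeq\sigma I,\qquad \mathcal T(\bar K,\bar P)\preceq\bar P-\sigma I .$$
The left side of (5.7) is then at most $-\sigma q^2\|\bar P\|^{-2}\operatorname{Tr}\Sigma$. Since $D^\top(P-\bar P)D=H(\bar P)-H$,
$$\langle W,P-\bar P\rangle\ge-\langle\Omega,\bar P\rangle+\tau\sigma\operatorname{Tr}H^{-1}-\tau n .$$
This proves (5.2).

Next apply (5.7) at the base point $K^*$, with $(\hat K,\hat P)=(K,P)$. Convexity of $f$ gives
$$\Phi_\tau(K)-\Phi_\tau(K^*)\ge\langle W_{K^*},P-P^*\rangle\ge q^3\phi\big(\|X-X^*\|_F^2+\|Y-Y^*\|_F^2\big).$$
The first inequality of (5.4) follows, because $K-K^*=(Y-Y^*-K^*(X-X^*))P$ and $P-P^*=P(X^*-X)P^*$. Applying (5.7) at the base point $K$, with $(\hat K,\hat P)=(K^*,P^*)$, gives
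$$\Phi_\tau(K)-\Phi_\tau(K^*)\le\langle W,P-P^*\rangle\lesssim g(K)\|K-K^*\|_F .$$
Combining this with the first inequality proves the second.

**Second order.** Let primes denote derivatives along the line through $K$ with direction $Z$. Put $\Xi=XP'=-X'P$. The function $\psi$ vanishes along the lift of this line, so
$$0=\nabla^2\psi[(X',Y'),(X',Y')]+d\psi[X'',Y''].$$
Since $Y''=KX''+2ZX'$, the variation $(X'',Y'')$ corresponds to $\delta K=-2Z\Xi$ and $\delta P=P''-2P'XP'$. By (5.5) and (5.6),
$$\begin{aligned}
\langle W,P''\rangle-2\langle W,P'XP'\rangle&\ge2q\|\Xi\Sigma^{1/2}\|_F^2-4\langle Z^\top F\Sigma^{1/2},\Xi\Sigma^{1/2}\rangle\\
&\ge-\frac2q\operatorname{Tr}(Z^\top F\Sigma F^\top Z)\ \ge\ -\frac{g\|F\|}{q}\|Z\|_F^2 .
\end{aligned}$$
Let $\Lambda=H^{-1/2}D^\top P'DH^{-1/2}$. The chain rule gives
$$\Phi_\tau'=\langle\Omega,P'\rangle+\tau\operatorname{Tr}\Lambda,\qquad \Phi_\tau''=\langle W,P''\rangle+\tau\|\Lambda\|_F^2 .$$
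By Cauchy–Schwarz,
$$(\Phi_\tau')^2\le\big(\langle\Omega,P\rangle+\tau n\big)\big(\langle\Omega,P'XP'\rangle+\tau\|\Lambda\|_F^2\big).$$
Since $W\succeq\Omega$ and $\langle\Omega,P\rangle\le\Phi_\tau$, inequality (5.3) follows. $\square$

By (5.2), the gradient must blow up at the boundary of $\mathcal K$. By (5.3), a large gradient forces positive curvature in its own direction, so a gradient step makes it smaller. These two facts give IR.

**Theorem 5.5** (Implicit regularization of plain gradient descent). *Let Assumption 3.2 hold and let $K^0\in\mathcal K$. Then the equilibrium exists. There are an absolute constant $p$ and a compact set $\hat{\mathcal K}\subset\mathcal K$ with the following property. If*
$$K^{t+1}=K^t-\eta\big(\nabla\Phi_\tau(K^t)+\zeta^t\big),\qquad 0<\eta\le\kappa^{-p},\qquad \eta\sum_{t<T}\|\zeta^t\|_F^2\le\kappa^{-p},$$
*then $K^t\in\hat{\mathcal K}$ for all $t\le T$, and for $t<T$,*
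$$\Phi_\tau(K^{t+1})-\Phi_\tau(K^*)\le(1-\kappa^{-p}\eta)\big(\Phi_\tau(K^t)-\Phi_\tau(K^*)\big)+\frac\eta2\|\zeta^t\|_F^2 .$$

*Proof.* The matrix $F_K$ is affine in $(K,L(K))$, and $\|L(K)\|^2\le\|P_K\|\|H_K^{-1}\|$ by Lemma A.1(b). So (5.2) gives $\|F_K\|\lesssim\sqrt{1+g}$. For $Z=\nabla\Phi_\tau$ and large $g$, the two terms of (5.3) have orders $g^4$ and at most $g^{7/2}$. Hence there is $\bar g$, with $\kappa\le\bar g\lesssim1$, such that
$$\nabla^2\Phi_\tau[\nabla\Phi_\tau,\nabla\Phi_\tau]\ge g^2\qquad\text{whenever }\Phi_\tau\le a\text{ and }g\ge\bar g. \tag{5.8}$$

**The compact set.** Let
$$\hat{\mathcal K}=\{K\in\mathcal K:\ \Phi_\tau\le a,\ g\le3\bar g\}.$$
On this set, the norms of $K$, $P_K$, $H_K^{-1}$ and $\Sigma_K$ are $\lesssim1$. Any limit of these quantities satisfies $H(P)\succ0$, $P=\mathcal T(K,P)$ and the Lyapunov equation in (3.3) with $W\succ0$. The last condition makes the limiting closed loop stable. So $\hat{\mathcal K}$ is a compact subset of $\mathcal K$.

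On $\hat{\mathcal K}$ we have $\sum_j\|(A^{\rm cl})^j\|_F^2\le\operatorname{Tr}\Sigma_K/\phi\lesssim1$. Each derivative of $P_K$ solves a Lyapunov equation with matrix $A^{\rm cl}$. Its right side is polynomial in $K$, $P_K$, $H_K^{-1}$ and lower derivatives. The first three derivatives of $\Phi_\tau$ are therefore bounded on $\hat{\mathcal K}$ by some $\ell$ with $1\le\ell\lesssim1$.

Call $K\in\mathcal K$ *inner* if $\Phi_\tau\le a-1$ and $g\le2\bar g$. A segment of length at most $1/(2\ell)$ from an inner point stays in $\hat{\mathcal K}$. Indeed, up to a first exit, $\Phi_\tau$ and $g$ change by at most $1/2$, and $\mathcal K$ is open.

**All iterates are inner.** The point $K^0$ is inner. Suppose that $\eta$ and $\eta\sum_t\|\zeta^t\|_F^2$ are both at most $\eta_0=1/(4\ell^2)$. A step from an inner point has length at most $\eta_0\ell+\eta_0\le1/(2\ell)$. Taylor's formula gives
$$\Phi_\tau(K^{t+1})\le\Phi_\tau(K^t)-\frac\eta2g(K^t)^2+\frac\eta2\|\zeta^t\|_F^2. \tag{5.9}$$
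Summing shows that $\Phi_\tau$ stays below $a-1$.

If $g(K^t)<\bar g$, then $g(K^{t+1})\le\bar g+1/2$. Otherwise consider $\chi=g^2/2$. Its gradient is $\nabla^2\Phi_\tau\nabla\Phi_\tau$, and its Hessian has norm at most $2\ell^2$. By (5.8),
$$\chi^+\le\chi-\eta g^2+\eta\ell g\|\zeta\|_F+2\ell^2\eta^2(g^2+\|\zeta\|_F^2)\le\chi+\eta\ell^2\|\zeta\|_F^2 .$$
Sum this since the last time that $g<\bar g$, or since time $0$. We get $g(K^{t+1})^2\le(\bar g+1/2)^2+1/2\le4\bar g^2$, which closes the induction.

**Convergence.** With $\zeta=0$, inequality (5.9) forces $g(K^t)\to0$. A limit point in $\hat{\mathcal K}$ has $F=0$, so the equilibrium exists. Inserting (5.4) in (5.9) gives the rate. $\square$

**Remark 5.6.** The proof uses $\Omega$ only through $\Omega\succeq0$ and $\nabla f(P)\succeq\phi I$ for $P\succeq0$. It thus covers $\Omega=0$, $R^w=\gamma^2I$ and $\tau=\gamma^2$ when $DD^\top\succ0$. In that case $\Phi_\tau=-\gamma^2\log\det(I-\gamma^{-2}D^\top P_KD)$ is the mixed design objective of [3].

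Positivity of $\tau$ is used only to bound $H_K^{-1}$. For $\tau=0$, Theorem 5.5 still holds if $\kappa$ bounds $\|H_K^{-1}\|$ on $\{\Phi\le a\}$. Inequality (5.4) holds for $\tau=0$ without this proviso. It gives gradient domination uniformly on each sublevel set, which is the Euclidean form of the infinite-horizon bound asked for in [1].

### 5.3 Infinite horizon: last-iterate convergence

**Theorem 5.7** (Single-loop convergence). *Let Assumption 3.2 hold and let $\tau>0$. Let $A_{K^0,L^0}$ be stable and $V^0\succ0$. Let $\kappa\ge2$ bound the game constants and the norms of $P_{K^0,L^0}$, $V^0$ and $(V^0)^{-1}$. Consider either of the following settings.*

*(i) The players run (4.2), $K^0\in\mathcal K$, and $\kappa$ also bounds $\Phi_\tau(K^0)$ and $g(K^0)$.*

*(ii) The players run the mirrored version, $L^0=0$, and $K^0$ is any stabilizing gain.*

*There is an absolute constant $p$ such that, if $0<\eta_2\le\kappa^{-p}$ and $0<\eta_1\le\kappa^{-p}\eta_2$, then every $A_{K^t,L^t}$ is stable and*
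$$\|K^t-K^*\|_F^2+\|L^t-L^*\|_F^2\le\kappa^p(1-\kappa^{-p}\eta_1)^t .$$
*In setting (i), all $K^t$ lie in a compact subset of $\mathcal K$.*

The limit is the NE of the unregularized game. With the largest allowed stepsizes, accuracy $\epsilon$ takes $\kappa^{O(1)}\log(1/\epsilon)$ iterations.

The proof is in Appendix B. For (i), the lag of the adversary acts as the error $\zeta^t$ of Theorem 5.5. For (ii), subtracting the storage function $|x|_{\bar P}^2$ exchanges the two inequalities of Assumption 3.2, and with them the roles of the players.

## 6 Examples

With an exact inner loop, the nested ordinary gradient method is gradient descent on $\Phi$. It can fail in the setting of [1]. Take $N=m=2$, $d=n=1$ and
$$A_0=A_1=0,\quad B_0=D_0=\begin{bmatrix}1\\0\end{bmatrix},\quad B_1=D_1=0,\quad Q_h=I,\quad R_h^u=1,\quad R_h^w=2,$$
$$\Omega_0=\varsigma I,\qquad \Omega_1=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \Omega_2=I .$$
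Assumption 3.1 holds, with $\Theta^*=0$. Here $P_1=I+K_1^\top K_1$, so $K$ is feasible exactly when the first entry $k$ of $K_1$ satisfies $|k|<1$. Start from the feasible gains $K_0=0$ and $K_1=[0\ \ 8]$.

**Proposition 6.1.** *For every $\eta>0$, gradient descent on $\Phi$ leaves $\mathcal K$. If $\varsigma$ is large, then for all games and initial gains near this one, the gradient flow of $\Phi$ cannot be continued inside $\mathcal K$ up to time $1$.*

*Proof.* While $K_0=0$ we have $L(K)=0$, $\nabla_{K_0}\Phi=0$ and $\nabla_{K_1}\Phi=2K_1\Omega_1$. Until feasibility is lost, the value of $k$ at iteration $t$ is therefore
$$4\big[(1-6\eta)^t-(1-2\eta)^t\big].$$
If $\eta>1/6$, then $|k|=16\eta>1$ after one step. If $\eta\le1/6$, then $0\le1-6\eta\le(1-2\eta)^3$, and $y=(1-2\eta)^t$ lies in $[1/2,3/4]$ for some $t$. At that iteration, $|k|\ge4(y-y^3)>1$. The second claim is proved in Appendix B. $\square$

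By the compact reformulation, Theorem 5.5 is thus false in general for $\tau=0$. By Theorem 5.2, simultaneous play converges on all of these instances.

**Remark 6.2.** The freedom of initialization in Theorem 5.2 does not carry over to infinite horizons. Take $A=1/2$, $B=0$, $D=Q=R^u=\Omega=1$ and $R^w=5$, and put $z=1/2-L$. Dividing the vector field of (4.1) by $2/(1-z^2)$ gives the flow
$$K'=-K,\qquad z'=\rho(5L+P_{K,L}z).$$
For $1/2\le z<1$ and $K\ge1$, we have $z'\ge\rho(K^2/2-3)$. From $L=0$ and large $K$, the flow reaches the stability boundary $z=1$.

## 7 Conclusion

Ordinary simultaneous gradient steps find the NE of zero-sum LQ games. For finite horizons, feasibility need not be maintained at all. For infinite horizons, the gradient norm maintains it for the slower player once the faster player explores.

We do not know whether the finite-horizon constants must grow exponentially with $N$. Our infinite-horizon single-loop theorem assumes exact gradients, $Q\succ0$, two time scales and an entropy term. Proposition 6.1 shows that IR can fail without the entropy term, but it does not decide whether that term is needed for descent-ascent to converge.

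## Appendix A. Technical Lemmas

**Lemma A.1** (Structural properties). *Let Assumption 3.2 hold.*

*(a) The set $\mathcal K$ is open, and $P_K$ is unique and smooth in $K$.*

*(b) For $K\in\mathcal K$, we have $P_K\succeq q(I+K^\top K)+L(K)^\top H_KL(K)$.*

*(c) If the equilibrium exists, it is the only pair with $A_{K,L}$ stable and $F=E=0$.*

*Proof.* Part (b) is (3.2) at $L=0$.

For (a), let $P$ and $\hat P$ be two admissible solutions, and let $\hat A$ be the closed loop of $\hat P$. By (3.2), $P-\hat P\succeq\hat A^\top(P-\hat P)\hat A$. So $P\succeq\hat P$, and symmetry gives equality. The derivative of $P-\mathcal T(K,P)$ in $P$ is the invertible map $\delta P\mapsto\delta P-A^{{\rm cl}\top}\delta PA^{\rm cl}$. Since $P_K\succ0$, the implicit function theorem gives openness and smoothness.

For (c), let $\mathcal Q_P$ be the matrix of the form $c(x,u,w)+|Ax+Bu+Dw|_P^2$, and let $\Upsilon=[I;-K;-L]$. With $P=P_{K,L}$, the conditions $F=E=0$ read $\mathcal Q_P\Upsilon=[P;0;0]$. Hence
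$$P-P^*=\Upsilon^{*\top}(\mathcal Q_P-\mathcal Q_{P^*})\Upsilon=A_{K^*,L^*}^\top(P-P^*)A_{K,L},$$
and stability gives $P=P^*$. Both pairs then solve the same linear system. Its matrix is nonsingular, because it is symmetric with one positive definite and one negative definite diagonal block. $\square$

**The inner gap.** Let $K\in\mathcal K$, let $A_{K,L}$ be stable and let $V\succ0$. Put $\Gamma(K,\theta)=\Phi_\tau(K)-\mathcal G_\tau(K,\theta)$, $\Delta=P_K-P_{K,L}$ and $\delta L=L-L(K)$. By (3.2) and direct substitution,
$$\begin{gathered}
\Delta=\delta L^\top H_K\,\delta L+A_{K,L}^\top\Delta A_{K,L}\succeq0,\\
\Gamma=\langle\Omega+DVD^\top,\Delta\rangle+\tau\big(\operatorname{Tr}\Psi-\log\det\Psi-n\big),\qquad \Psi=H_K^{1/2}VH_K^{1/2}/\tau .
\end{gathered}\tag{A.1}$$
Both terms of $\Gamma$ are nonnegative, and both vanish at $\theta=(L(K),\tau H_K^{-1})$.

Work now in the setting of Theorem 5.7(i), and let $b=\Phi_\tau(K^0)+\Gamma(K^0,\theta^0)\lesssim1$. If $K\in\hat{\mathcal K}$ and $\Gamma\le b+1$, then (A.1) shows that $\|\Delta\|$, $\|\delta L\|$ and $\|V\|$ are $\lesssim1$. So there is $\bar h\lesssim1$ such that
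$$H_K\preceq H(P_{K,L})=H_K+D^\top\Delta D\preceq\bar hI .$$
Put $\underline v=\min(\tau/\bar h,1/\kappa)$ and
$$\mathcal D=\{(K,\theta):\ K\in\hat{\mathcal K},\ A_{K,L}\text{ stable},\ \Gamma\le b+1,\ V\succeq\underline vI/2\}.$$
Call a point of $\mathcal D$ *inner* if $K$ is inner, $\Gamma\le b$ and $V\succeq\underline vI$.

**Lemma A.2** (Regularity of the inner gap). *The set $\mathcal D$ is compact. There is $\ell_1$, with $1\le\ell_1\lesssim1$, that bounds the first two derivatives of $\Gamma$ on $\mathcal D$ and has the following properties. The ball of radius $1/\ell_1$ around an inner point lies in $\mathcal D$, and at inner points*
$$\|\nabla_K\Gamma\|_F^2\le\ell_1\Gamma,\qquad \Gamma\le\ell_1\|\nabla_\theta\Gamma\|_F^2 .$$

*Proof.* Let $U=I+A^{{\rm cl}\top}UA^{\rm cl}$, so that $\|U\|\lesssim1$. Since $A_{K,L}=A^{\rm cl}-D\,\delta L$, Young's inequality with parameter $1/(2\|U\|)$ gives
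$$A_{K,L}^\top UA_{K,L}\preceq U-\tfrac12I+\beta\,\delta L^\top H_K\,\delta L$$
for some $\beta\lesssim1$. By (A.1),
$$U+\beta\Delta\succeq A_{K,L}^\top(U+\beta\Delta)A_{K,L}+\tfrac12I .$$
Hence $\sum_j\|A_{K,L}^j\|_F^2\lesssim1$ on $\mathcal D$, and stability passes to limits. Compactness, the derivative bounds and the statement on balls follow as in the proof of Theorem 5.5.

At an inner point, take a step in $K$ along $-\nabla_K\Gamma$, with a sufficiently small stepsize $\alpha$ satisfying $1/\alpha\lesssim1$. It lowers $\Gamma$ by at least $\alpha\|\nabla_K\Gamma\|_F^2/2$. Since $\Gamma\ge0$, the first inequality follows.

For the second, $\nabla_L\mathcal G_\tau=2E\Sigma$, where the stationary state covariance satisfies $\Sigma\succeq\phi I$. Hence $\|E\|\lesssim\|\nabla_L\Gamma\|_F$. Completing the square at $P_{K,L}$ gives
$$\mathcal T(K,L(K),P_{K,L})\preceq P_{K,L}+E^\top H(P_{K,L})^{-1}E .$$
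Thus $\Delta\preceq A^{{\rm cl}\top}\Delta A^{\rm cl}+E^\top H(P_{K,L})^{-1}E$, and $\|\Delta\|\lesssim\|E\|^2$. This bounds the first term of $\Gamma$. For the other term,
$$\operatorname{Tr}\Psi-\log\det\Psi-n\le\operatorname{Tr}(\Psi+\Psi^{-1}-2I)\le\|\Psi\|\,\|I-\Psi^{-1}\|_F^2\lesssim\|H_K-\tau V^{-1}\|_F^2 .$$
Finally, $H_K-\tau V^{-1}=\nabla_V\Gamma-D^\top\Delta D$ and $\|\Delta\|^2\lesssim\|\Delta\|$. Enlarging $\ell_1$ completes the proof. $\square$

## Appendix B. Proofs of Main Results

**Proof of Theorem 5.7(i).** The update of $K$ has the form in Theorem 5.5, with $\zeta^t=-\nabla_K\Gamma(K^t,\theta^t)$. We show by induction that every iterate is inner. This holds at $t=0$.

For large $p$, a step from an inner point stays in the ball of Lemma A.2, and $\ell_1\eta_2\le1/8$. Taylor's formula gives
$$\begin{aligned}
\Gamma^+&\le\Gamma+\eta_1\|\zeta\|_F(g+\|\zeta\|_F)-\eta_2\|\nabla_\theta\Gamma\|_F^2+\ell_1\eta_1^2(g^2+\|\zeta\|_F^2)+\ell_1\eta_2^2\|\nabla_\theta\Gamma\|_F^2\\
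&\le\Gamma+\frac{\eta_1}4g^2+4\eta_1\|\zeta\|_F^2-\frac{\eta_2}2\|\nabla_\theta\Gamma\|_F^2 .
\end{aligned}$$
Add (5.9) and apply Lemma A.2. If $\eta_1/\eta_2\le1/(20\ell_1^2)$, we obtain
$$(\Phi_\tau+\Gamma)^+\le\Phi_\tau+\Gamma-\frac{\eta_1}4g^2-\frac{\eta_2}{4\ell_1}\Gamma. \tag{B.1}$$
We now check the three conditions for the next iterate to be inner.

1. Since $\Phi_\tau\ge0$, inequality (B.1) gives $\Gamma^{t+1}\le b$.
2. Summing (B.1) gives $\eta_1\sum_{j\le t}\|\zeta^j\|_F^2\le4\ell_1^2b\,\eta_1/\eta_2$. For large $p$ this is at most $\eta_0$. The proof of Theorem 5.5 then shows that $K^{t+1}$ is inner.
3. We have $V^+=V+\eta_2(\tau V^{-1}-H(P_{K,L}))$. If $\eta_2\tau\le\underline v^2$, the map $v\mapsto v+\eta_2\tau/v$ is increasing on $[\underline v,\infty)$. Hence $V^+\succeq(\underline v+\eta_2\tau/\underline v-\eta_2\bar h)I\succeq\underline vI$.

This closes the induction. By (5.4) and (B.1), the quantity $\Phi_\tau-\Phi_\tau(K^*)+\Gamma$ contracts by the factor $1-\kappa^{-p}\eta_1$ at each step. It controls the squared distance to the equilibrium, by (5.4) and the two bounds
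$$\|L-L(K)\|_F^2\lesssim\Gamma,\qquad \|L(K)-L^*\|_F\lesssim\|K-K^*\|_F+\|P_K-P^*\|_F .$$
The first comes from (A.1). The second holds because $L(K,P)$ is polynomial in $K$, $P$ and $H(P)^{-1}$, all of which are bounded on $\hat{\mathcal K}$. $\square$

**Proof of Theorem 5.7(ii).** Put $\tilde u=u+\bar Kx$ and $x_+=(A-B\bar K)x+Dw+B\tilde u$. Consider the game in which $w$ minimizes, and $\tilde u$ maximizes, the average of
$$\tilde c(x,w,\tilde u)=|x|_{\bar P}^2-|x_+|_{\bar P}^2-c(x,\tilde u-\bar Kx,w).$$
Assumption 3.2 gives $\tilde c(x,w,0)\ge\sigma(|x|^2+|w|^2)$ and
$$\tilde c(x,0,\tilde u)+|x_+|_{\bar P}^2\le|x|_{\bar P}^2-\frac{q}{2+2\|\bar K\|^2}\big(|x|^2+|\tilde u|^2\big).$$
So the new game satisfies Assumption 3.2, with the pair $(0,\bar P)$ in place of $(\bar K,\bar P)$. Its game constants are $\lesssim1$.

For a stable pair, the new value matrix is $\bar P-P_{K,L}$. The average of $\tilde c$ equals $\langle\Omega,\bar P\rangle$ minus the average of $c$. The mirrored algorithm is therefore exactly (4.2) for the new game, with gains $L$ and $K-\bar K$.

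Let $P_{\rm lqr}$ be the stabilizing LQR solution for $w=0$. Assumption 3.2 at $w=0$ shows that $\bar K$ is stabilizing and that $P_{\rm lqr}\preceq\bar P$. Hence $L=0$ is feasible in the new game. Its value matrix is $\bar P-P_{\rm lqr}\succeq0$, and its matrix $H$ is $R^u+B^\top P_{\rm lqr}B\succeq qI$. The LQR closed loop satisfies $\sum_j\|A_{\rm lqr}^j\|_F^2\le\operatorname{Tr}\bar P/q$. So the new primal function and its gradient are $\lesssim1$ at $L=0$.

Part (i) now applies, with $\kappa$ replaced by a fixed power of $\kappa$. Its limit is a stable pair with $F=E=0$, which is $(K^*,L^*)$ by Lemma A.1(c). $\square$

**Proof of the second claim of Proposition 6.1.** Perturb all data and the initial gains by at most $\delta$, and suppose the flow stays in $\mathcal K$ on $[0,1]$. We choose first $\varsigma$ large, then $\varepsilon$ small, then $\delta$ small. The constants in $O(\cdot)$ do not depend on these three numbers.

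Write $P$ for the worst-case value matrix at stage $1$ and $L$ for the best response at stage $0$. Put $H=R_0^w-D_0^\top PD_0>0$ and $\beta=D_0^\top PB_0$. Optimality of $L$ means
$$HL=\beta K_0-D_0^\top PA_0. \tag{B.2}$$

Consider the maximal initial interval on which $\|L\|\le\varepsilon$ and $\|K_1\|\le9$. It is nonempty because $\|L\|=O(\delta)$ at time $0$. On this interval, $\beta\ge1/2$ and $K_0=O(\|L\|+\delta)$. Hence
$$\Sigma_1=\Omega_1+O\big(\varsigma(\varepsilon+\delta)^2\big),\qquad \dot K_1=-2(K_1+O(\delta))\Sigma_1 .$$
By Grönwall's inequality, $K_1$ stays as close as we wish to the unperturbed solution, whose norm is at most $8$. In particular, $\dot P=O(1)$.

By (3.1) and (B.2), we have $\dot K_0=-2(\beta'L+O(\delta))\Omega_0$, where
$$\beta'=\beta+(R_0^u+B_0^\top PB_0)H/\beta\ge1/2 .$$
Differentiating (B.2) gives
$$H\dot L=-2\beta\beta'L\,\Omega_0+O(\|L\|)+O(\varsigma\delta).$$
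Since $\Omega_0\succeq\varsigma I/2$, it follows that
$$H\langle L,\dot L\rangle\le-\big(\varsigma/4-O(1)\big)\|L\|^2+O(\varsigma\delta)\|L\| .$$
The right side is negative when $\|L\|=\varepsilon$. So $\|L\|$ never reaches $\varepsilon$, and the interval is all of $[0,1]$.

The unperturbed solution has $k(t)=4(e^{-6t}-e^{-2t})$, which equals $-3/2$ at $t=\frac12\log2$. At that time $H$ is close to $1-9/4<0$, a contradiction. $\square$
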